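\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}
\newcommand{\Tp}{T_{\rm pool}}
\newcommand{\Ti}{T_{\rm ind}}
\newcommand{\Tr}{T_{\rm ret}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Group Testing with Erroneous Answers:\\ the optimal cost of two-stage algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ items, each defective with probability $p=N^{-\beta}$, $0<\beta<1$. The defectives must be identified with certainty in two stages of pooled tests, although an adversary may introduce $E$ false negatives and $F$ false positives. Provided that $1/(1-\beta)$ is not an integer, we find the sharp asymptotics of the optimal mean number of tests whenever $F+\sqrt E\gg\log N$. Put $k=Np$ and $t=\lfloor 1/(1-\beta)\rfloor$. For $F=0$ and $\beta>1/4$ the optimum is $ek\sqrt{tE}$ when $\log^2N\ll E\ll k$, and $eE\sqrt k$ when $E\gg k$. Algorithms whose second stage consists of individual tests need at least $(e-o(1))kE$. We also prove, for every $\beta\in(0,1)$, that $o(\log^2N)$ false negatives together with $\frac12\log_2(1/p)$ false positives leave unchanged the error-free asymptotic value $k|\log p|/(\log 2)^2$ of M\'ezard and Toninelli.
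\end{abstract}

\begin{IEEEkeywords}
Group testing, two-stage algorithms, search with errors
\end{IEEEkeywords}

\section{Introduction}

In {\sl Group Testing} one looks for the defective members of a set of items by testing {\sl pools}, a test being positive when its pool contains a defective. Dorfman \cite{Dorfman} proposed the method for blood screening. Its later uses in biology and communications are surveyed in \cite{DH,AJS}. When tests are slow they are run in a few parallel {\sl stages}, most often two. A two-stage algorithm is called {\sl trivial} if its second stage contains only individual tests.

For perfect tests the two-stage problem is well understood. Suppose that each of $N$ items is defective with a small probability $p$ and that the output must always be correct. Then trivial algorithms are optimal \cite{Knill}. For $p=N^{-\beta}$ with $0<\beta<1$, the optimal mean number of tests has order $Np|\log p|$ \cite{BL}. M\'ezard and Toninelli \cite{MT} proved that the constant is at least $1/(\log2)^2$. They attained it for $\beta<1/2$, in particular with graphs of girth at least $6$, on which the first stage turns most defectives into {\sl sure ones}. They named erroneous answers as a subject for future work.

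There are two standard models of errors. With {\sl random} noise one gives up certainty and asks for a small failure probability, see e.g.\ \cite{Scarlett}. With a {\sl bounded number} of errors, placed arbitrarily, certainty remains possible. This is the model of search with lies \cite{RMKWS,Pelc} and of error-correcting pooling designs, and it is the one we adopt. Two-stage algorithms have been studied in it for pools that are intervals \cite{CQ}. For unrestricted pools, the closest results we know give orders of magnitude for one-stage and trivial two-stage algorithms \cite{Cheraghchi,NPR}. In particular, Cheraghchi \cite{Cheraghchi} showed that a first stage which returns a short list containing all $k$ defectives tolerates only a fraction $O(1/k)$ of false negatives. For such a stage, $E$ false negatives cost order $kE$ tests.

Here we optimize over all two-stage algorithms, with errors of both kinds, and obtain the sharp asymptotics for the ranges of parameters specified in the next section. Three features distinguish the answer from the error-free one. Trivial algorithms can be worse than the optimum by a power of $N$. The certification of the defectives, whose cost is negligible in \cite{MT}, can dominate. Finally, the value $\beta=1/2$, beyond which the designs of girth $6$ cease to exist, becomes a true threshold.

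\section{Notation and results}
\label{results}

The defective set $D\subset\{1,\dots,N\}$ contains each item independently with probability $p=N^{-\beta}$, where $\beta\in(0,1)$ is fixed. Items outside $D$ are called {\sl zeros}. We put
\[
k:=Np,\qquad t:=\lfloor 1/(1-\beta)\rfloor .
\]
The error budgets $E=E(N)$ and $F=F(N)$ are nonnegative integers. Logarithms are natural unless a base is shown. Limits are taken as $N\to\infty$, and $f\ll g$ means $f=o(g)$.

A two-stage algorithm tests $M$ fixed pools, and then a second family of pools chosen from the first answers. Pools may be repeated. In the two stages together, at most $E$ pools meeting $D$ are answered negatively ({\sl false negatives}), and at most $F$ pools missing $D$ are answered positively ({\sl false positives}). The algorithm must determine $D$ for every set $D$ and every such pattern of errors. Let $T_2(D)$ be the largest size of its second stage over the first-stage answers allowed for $D$. We study
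\begin{equation}
\overline T=\overline T(N,p,E,F):=\min\big(M+\EE\,T_2(D)\big),
\end{equation}
the minimum being over all algorithms. For $E=F=0$ this is the quantity of \cite{MT}. Only tests are counted, and we make no claim on computation time.

Let $b_*:=\frac12\big(F+\sqrt{F^2+4tE}\big)$, so that $b_*(b_*-F)=tE$. For $b>b_*$ let
\begin{equation}
\label{psi}
\Psi(b):=\max_{0\le x\le E}\left[\frac{x(E-x)}{b-F}+\frac{e(E-x)^2}{4b}\right],
\end{equation}
and define
\begin{align}
\Tp&:=\inf_{b>b_*}\big[ekb+\Psi(b)\big],\\
\Ti&:=\min_{n=1,2,\dots}\left[N(n+F)+\frac{E^2}{4n}\right],\\
\Tr&:=k(E+F).
\end{align}
Our main result is the following.

\begin{theorem}
\label{main}
Suppose that $1/(1-\beta)$ is not an integer and that $F+\sqrt E\gg\log N$. Then
\begin{equation}
\overline T\sim\min\{\Tp,\Ti,\Tr\}.
\end{equation}
\end{theorem}

The three terms correspond to three ways of certifying the defectives: by pools in the first stage, by individual tests in the first stage, or by retests in the second stage.

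To understand $\Tp$, note that $ekb$ tests can give each item $b$ pools containing no other defective. To deny that a given item is defective, one may call $F$ of its $b$ pools false positives. The others must be explained by additional defectives. In the best design each of these explains at most $t$ pools and implies $b$ false negatives. The denial is therefore impossible when $b>b_*$. The first term of \eqref{psi} pays for retesting the defectives on which the adversary has cast doubt with $x$ errors. The second pays for a pooled search for defectives that were hidden completely.

For $E=0$ the theorem gives $\overline T\sim kF$, and for $E=F$ it gives $\overline T\sim2kE$. The case of false negatives alone is richer.

\begin{Corollary}
\label{cor}
Suppose that $\beta>1/4$, that $1/(1-\beta)$ is not an integer, that $F=0$ and that $E\gg\log^2N$. Then
\begin{equation}
\label{fn}
\overline T\sim
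\begin{cases}
ek\sqrt{tE}\,\Big(1+\dfrac{E}{4tk}\Big)&\text{if }E\le4tk,\\[2mm]
eE\sqrt k&\text{if }E\ge4tk.
\end{cases}
\end{equation}
\end{Corollary}

Indeed, for $F=0$ the maximum in \eqref{psi} is at $x=0$, so $\Tp$ equals the right side of \eqref{fn}. Moreover $\Tr\gg\Tp$, and $\Ti\ge\max(N,E\sqrt N)\ge N^{3/4}\sqrt E$ shows that $\Ti\gg\Tp$.

For $E\ll k$, the constant in \eqref{fn} jumps from $e$ to $e\sqrt2$ as $\beta$ crosses $1/2$, and it jumps again at $2/3,3/4,\dots$. For $\beta<1/4$ there is an additional range, $p^{-2}\ll E\ll Np^2$, in which $\Ti$ is the smallest term. These values should be compared with the following bound.

\begin{remark}
\label{trivial}
If $p\le1/e$, every trivial two-stage algorithm has mean cost at least $(1-p)ekE$.
\end{remark}

Our second result shows that a substantial number of errors can be corrected at no cost to leading order.

\begin{theorem}
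\label{free}
Let $\beta\in(0,1)$, $E\ll\log^2N$ and $F\le\frac12\log_2(1/p)$. Then
\begin{equation}
\overline T\sim\frac{k|\log p|}{(\log2)^2}.
\end{equation}
\end{theorem}

For $E=F=0$ and $\beta<1/2$ this is the theorem of \cite{MT}. For perfect tests, designs with a nearly constant number of tests per item were analysed for all $\beta$ in \cite{JAS}.

Two cases are left open. Theorem \ref{main} does not cover the jump points $\beta=1/2,2/3,\dots$. Also, when $F+\sqrt E$ has order exactly $\log N$ and Theorem \ref{free} does not apply, we do not obtain the constant. Away from the jump points, the two theorems and monotonicity in $E$ and $F$ give $\overline T=\Theta(k\log N)$ in this window.

The paper is organized as follows. Section \ref{lower} proves the lower bound of Theorem \ref{main} and Remark \ref{trivial}. Section \ref{upper} constructs algorithms attaining the three terms. Section \ref{few} proves Theorem \ref{free}.

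\section{Lower bound on $\overline T$}
\label{lower}

\begin{theorem}
\label{th:lower}
Under the hypotheses of Theorem \ref{main}, $\overline T\ge(1-o(1))\min\{\Tp,\Ti,\Tr\}$.
\end{theorem}

We first state the tools, which are proved in the subsections below. For a set $S$ of items, let $\Gamma(S)$ be the set of first-stage pools meeting $S$. Let $Y$ be the set of first-stage pools answered positively, and put
\[
\ell(S):=|\Gamma(S)\setminus Y|,\qquad f(S):=|Y\setminus\Gamma(S)|.
\]
We call $S$ {\sl compatible} if $\ell(S)\le E$ and $f(S)\le F$. An item lying in every compatible set is a {\sl sure one}. For $j\notin S$, let $r(j,S)$ be the number of second-stage pools that contain $j$ and miss $S$.

\begin{Lemma}
\label{sep}
(a) In a correct algorithm, if $j\notin S$ and both $S$ and $S\cup\{j\}$ are compatible, then
\[
r(j,S)>E-\ell(S\cup\{j\})+F-f(S).
\]
(b) A second stage determines the defective set if
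\begin{equation}
\label{crit}
r(j,S)>E+F-\ell(S)\quad\text{for all compatible $S$ and all $j\notin S$.}
\end{equation}
\end{Lemma}

Let $D'\subset D$. In this section, for $j\notin D'$, we write $P_j$ for the set of first-stage pools that contain $j$ and miss $D'$. An {\sl $(n,a)$-alibi} for $i\notin D'$ consists of a set $O\subset P_i$ and a set $H$ of items outside $D'\cup\{i\}$ such that
\[
|O|\le n,\qquad\sum_{j\in H}|P_j|\le a,\qquad|P_i\setminus(O\cup\Gamma(H))|\le F .
\]

\begin{Lemma}
\label{attack}
Suppose that $m$ items of $D\setminus D'$ have $(n,a)$-alibis and that $mn\le x\le E$. Then $T_2(D)\ge m(E-x-a)$. If in addition $w\ge1$ zeros satisfy $|P_j|\le b$, where $b>0$, then
\begin{equation}
\label{att}
T_2(D)\ge m(E-x-a)+\Big(1-\frac{E}{bw}\Big)\frac{e(E-x)^2}{4b}-eE .
\end{equation}
\end{Lemma}

\begin{claim}
\label{calc}
Let $B:=b_*+E/\sqrt k$.

(a) $kB\le\Tp\le7kB$. If $E\ll b_*\sqrt k$, then $\Tp\sim ekb_*$.

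(b) $\Ti\ge\max(N,E\sqrt N)$. For every $\theta\in[0,1]$ and every integer $n\ge1$,
\[
N(n+F)+(1-\theta^2)^2\frac{E^2}{4n}\ge(1-\theta)\Ti .
\]
\end{claim}

Put $T_*:=\min\{\Tp,\Ti\}$ and $u:=T_*/k$. When $F\ll E$, Claim \ref{calc} and the hypothesis $b_*\gg\log N$ give
\begin{equation}
\label{scales}
\log N\ll u\ll E\le u\sqrt k .
\end{equation}
The next lemma finds many items that are poorly served by the first stage.

\begin{Lemma}
\label{class}
Assume the hypotheses of Theorem \ref{main}, together with $F\ll E$ and $M\le T_*$. Fix $\eps\in(0,1/10)$, and let $D'$ contain each item independently with probability $(1-\eps)p$. There is a random variable $c=c(D')\ge0$ with $\EE c\le M/(1-3\eps)$ such that the following holds with probability $1-o(1)$. Either $c\ge T_*$, or there are a set $W$ of at least $\eps^2N/2$ items outside $D'$, a number $b\in[2\eps u,u]$ and an integer $n\ge0$ satisfying:

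(i) $|P_j|\le b-\eps u$ for all $j\in W$;

(ii) $c\ge ek(b-2\eps u)+(N-ek)(n+F)\mathbf 1_{\{n\ge1\}}$;

(iii) if $b\le b_*$, every $j\in W$ has an $\big(n,(\theta^2+o(1))E\big)$-alibi, where $\theta:=(b-\eps u)/b_*$.
\end{Lemma}

\begin{IEEEproof}[Proof of Theorem \ref{th:lower}]
By passing to subsequences we may assume that either $E=O(F)$ or $F\ll E$. We may also assume that either $E\ll b_*\sqrt k$ or $b_*\sqrt k=O(E)$.

Suppose first that $E=O(F)$. Then $b_*\sim F$ and $\Tp\sim ekF$. Let the first stage be answered correctly. For $i\in D$, let $a_i$ and $r_i$ count the pools of the first and second stage, respectively, that meet $D$ exactly in $i$. If $a_i\le F$, Lemma \ref{sep}(a) with $S=D\setminus\{i\}$ gives $r_i\ge E+F-a_i$. In all cases, therefore, $ea_i+r_i\ge\min(eF,E+F)$. A pool of size $K$ contains exactly one defective with probability $Kp(1-p)^{K-1}\le1/(e(1-p))$. Hence
\[
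\frac{M}{1-p}+\EE T_2\ge\EE\sum_{i\in D}(ea_i+r_i)\ge k\min(eF,E+F),
\]
as required.

Suppose now that $F\ll E$. We may assume $M\le T_*$. Generate $D$ by first drawing $D'$ as in Lemma \ref{class}, and then adding each remaining item independently with the appropriate probability, which lies in $[\eps p,p]$. We show that, with probability $1-o(1)$,
\begin{equation}
\label{path}
c+T_2(D)\ge(1-6\eps)T_* .
\end{equation}
This suffices, because $M+\EE T_2\ge(1-3\eps)\EE(c+T_2)$ and $\eps$ is arbitrary.

If $c\ge T_*$ there is nothing to prove, so take $W,b,n$ from the lemma. With probability $1-o(1)$, the set $W$ contains at least $m_0:=\lfloor\eps^3k/4\rfloor$ defectives and at least $|W|/2$ zeros. Note that $E\ll T_*\ll kE$ by \eqref{scales}.

{\sl Case $b>b_*$.} By (i), every item of $W$ has a $(b-F,0)$-alibi with $H=\emptyset$. If $m_0(b-F)\le E$, Lemma \ref{attack} with $m=\lfloor m_0/2\rfloor$ and $x=E/2$ gives $T_2=\Omega(kE)\gg T_*$. Otherwise let $x$ attain the maximum in \eqref{psi}, and take $m=\lfloor x/(b-F)\rfloor\le m_0$. Then \eqref{att} gives $T_2\ge(1-o(1))\Psi(b)-O(E)$, since $E/(bw)=O(\sqrt k/N)$. By (ii), $c\ge ekb-2e\eps T_*$, and \eqref{path} follows.

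{\sl Case $b\le b_*$.} Since $b\le u$, we have $\theta\le1-\eps$. By (iii) and Lemma \ref{attack}, there is $\nu=1-\theta^2-o(1)\ge\eps/2$ such that
\[
T_2\ge m(\nu E-mn)\qquad\text{whenever $m\le m_0$ and $mn\le E$.}
\]
If $2m_0n\le\nu E$, the choice $m=m_0$ gives $T_2=\Omega(kE)\gg T_*$. Otherwise $n\ge1$, and $m=\lfloor\nu E/(2n)\rfloor$ gives $T_2\ge\nu^2E^2/(4n)-n$. Adding (ii) and using Claim \ref{calc}(b), we obtain
\[
c+T_2\ge(1-o(1))\big[\theta\,ekb_*+(1-\theta)\Ti\big]-e\eps T_* .
\]
If $E\ll b_*\sqrt k$, then $ekb_*\sim\Tp$ and \eqref{path} follows. If $b_*\sqrt k=O(E)$, then $\Tp=O(E\sqrt k)\ll\Ti$. In that case $(1-\theta)\Ti\gg T_*$, and \eqref{path} follows again.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{sep} and Remark \ref{trivial}}

(a) The correct answers for $S$ and $S\cup\{j\}$ differ on exactly $r(j,S)$ second-stage pools. If the inequality fails, we can answer at most $E-\ell(S\cup\{j\})$ of these negatively and the others, at most $F-f(S)$, positively. Both sets then remain possible.

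(b) Let $S\ne S'$ be compatible. Since $\ell$ is monotone under inclusion, we can name them so that $\ell(S)\le\ell(S')$ and some $j$ lies in $S'\setminus S$. The answer to each pool counted by $r(j,S)$ is a false negative for $S'$ or a false positive for $S$. If both sets remained possible, we would have $r(j,S)\le E-\ell(S')+F$, contradicting \eqref{crit}. \hfill$\blacksquare$

For Remark \ref{trivial}, let the first stage be answered correctly, and let $b_j$ be the number of negative pools containing the zero $j$. By (a), a trivial algorithm retests $j$ at least $E-b_j$ times. Since $K(1-p)^K\le1/(ep)$, we have $\EE\sum_jb_j\le M/(ep)$. Therefore $M+ep\,\EE T_2\ge(1-p)ekE$, and the remark follows from $ep\le1$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{attack}}

Let $(O_i,H_i)$ be the alibis of the $m$ items, and answer the first stage by $Y=\Gamma(D)\setminus\bigcup_iO_i$. This uses at most $x$ false negatives.

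Assume that $x+a\le E$, since otherwise the term $m(E-x-a)$ is not positive. For each of the $m$ items $i$, put $S=(D\setminus\{i\})\cup H_i$. A pool of $Y$ missing $S$ belongs to $P_i\setminus(O_i\cup\Gamma(H_i))$, so $f(S)\le F$. Also $\ell(S\cup\{i\})\le x+a$. Thus $S$ and $S\cup\{i\}$ are compatible. By Lemma \ref{sep}(a), at least $E-x-a$ second-stage pools meet $D$ exactly in $i$. This proves the first bound.

Next we bound the number $T'$ of second-stage pools that miss $D$. Put $d=\lfloor(E-x)/(2b)\rfloor$. If $d\le1$ or $E\ge bw$, the last two terms of \eqref{att} have a nonpositive sum. Otherwise, draw $j_1,\dots,j_d$ independently and uniformly from the $w$ given zeros. Adding any of them to $D$ gives a compatible set with $\ell\le x+db$. So for each draw that differs from all the others, at least $E-x-db$ pools contain it and miss both $D$ and the other draws. The mean number of such draws is at least $d(1-d/w)$.

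A fixed pool contains exactly one draw with probability at most $(1-1/d)^{d-1}\le d/(e(d-1))$. Consequently
\[
T'\ge e(d-1)(1-d/w)(E-x-db).
\]
Finally, $(d-1)(E-x-db)\ge(E-x)^2/(4b)-E$ and $d\le E/b$, which give \eqref{att}. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{class}}

{\sl Sharing out the first stage.} A pool of size $K$ misses $D'$ with probability at most $e^{-(1-\eps)pK}$, and
\begin{equation}
\label{ke}
Ke^{-(1-\eps)pK}\le\frac1{e(1-\eps)p}.
\end{equation}
Thus $\EE\sum_j|P_j|=O(M/p)=O(Nu)$. By Markov's inequality, the set
\[
Z:=\{j\notin D':|P_j|\le u\sqrt{\log N}\}
\]
has at least $(1-\eps)N$ elements with probability $1-o(1)$.

For $j\in Z$, let $n_j$ count the pools of $P_j$ that contain no other member of $Z$. Give $j$ the {\sl charge}
\[
c_j:=ek|P_j|+(N-ek)n_j .
\]
A pool of size $K$ contributes to $\sum_{j\in Z}c_j$ only if it misses $D'$, and then it contributes at most $\max(N,ekK)$. By \eqref{ke}, $\EE\sum_{j\in Z}c_j\le NM/(1-\eps)$.

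If $|Z|\ge(1-\eps)N$, let $c$ be the $\lceil\eps N\rceil$-th smallest charge. Otherwise let $c=0$. Then $(1-2\eps)Nc\le\sum_{j\in Z}c_j$, so $\EE c\le M/(1-3\eps)$. From now on assume that $|Z|\ge(1-\eps)N$ and $c<T_*$.

{\sl Finding substitutes.} We adapt the counting of own subsets of Erd\H os, Frankl and F\"uredi \cite{EFF}. Order $Z$ by nondecreasing $|P_j|$. For each $j\in Z$, choose a maximal family $\mathcal A_j$ of disjoint $t$-subsets of $P_j$, each contained in $P_{j'}$ for some earlier $j'$. Let $R_j$ be the rest of $P_j$. By maximality, no $t$-set of pools lies in two of the sets $R_j$. Hence $\sum_j\binom{|R_j|}{t}\le\binom Mt$.

Put $\rho:=u/\log N$, which tends to infinity. The number of items with $|R_j|>\rho$ is at most
\[
(eM/\rho)^t\le(ek\log N)^t=o(N).
\]
Here we used $t(1-\beta)<1$, which holds because $1/(1-\beta)$ is not an integer.

Take the $\lceil\eps N\rceil$ items of smallest charge and discard those with $|R_j|>\rho$. The remaining ones satisfy $|P_j|<u/e$. Hence one of the intervals $[i\eps u,(i+1)\eps u)$, $0\le i\le1/(e\eps)$, contains $|P_j|$ for at least $\eps^2N/2$ of them. Call this set $W$, and put
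\[
b:=(i+2)\eps u,\qquad n:=\max_{j\in W}(n_j-F)_+ .
\]
Then $2\eps u\le b\le u$ and (i) holds. Property (ii) follows from $c\ge c_j$, applied to an item attaining the maximum.

{\sl The alibis.} Suppose that $b\le b_*$ and let $j\in W$. Then $u=O(b_*)$ and $|P_j|\le\theta b_*$.

If $F\ge\rho$, the family $\mathcal A_j$ has at least $\lceil(|P_j|-F)_+/t\rceil$ members. Take that many, put in $H$ an earlier item containing each of them, and let $O=\emptyset$. At most $F$ pools of $P_j$ miss $H$. Since $(\theta b_*-F)_+\le\theta(b_*-F)$,
\[
\sum_{j'\in H}|P_{j'}|\le\Big(\frac{\theta(b_*-F)}t+1\Big)\theta b_*\le\theta^2E+b_*=(\theta^2+o(1))E .
\]

If $F<\rho$, then $F=o(b_*)$, and so $b_*^2\sim tE$. Put in $H$ an earlier item for every member of $\mathcal A_j$. For every pool of $R_j$ that contains another member of $Z$, add one such member. At most $n_j\le n+F$ pools of $P_j$ now miss $H$, so a suitable $O$ exists. Finally,
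\[
\sum_{j'\in H}|P_{j'}|\le\theta^2b_*^2/t+\rho u\sqrt{\log N}=(\theta^2+o(1))E .
\]
This proves (iii). \hfill$\blacksquare$

\subsection{Proof of Claim \ref{calc}}

(a) We have $\Tp\ge ekb_*$. Taking $x=0$ in \eqref{psi} also gives $\Tp\ge eE\sqrt k$. Together these give $\Tp\ge kB$. The choice $b=2B$ gives the upper bound, since $\Psi(2B)\le E^2/B\le kB$. For fixed $\zeta>0$ we have $\Psi((1+\zeta)b_*)\le E^2/(\zeta b_*)$, which is $o(kb_*)$ when $E\ll b_*\sqrt k$.

(b) Put $G=\max(N,E\sqrt N)$ and $g=\Ti-NF$. Clearly $g\ge G$. The choice $n=\max(1,\lceil E/(2\sqrt N)\rceil)$ gives $g\le\frac54G$. For $\nu\in[0,1]$ and every $n\ge1$, therefore,
\[
Nn+\nu^2E^2/(4n)\ge\max(\nu^2g,\nu G)\ge\max(\nu^2,\tfrac45\nu)\,g .
\]
Take $\nu=1-\theta^2$. If $\theta\le1/4$, then $\nu^2\ge1-\theta$. If $\theta\ge1/4$, then $\frac45\nu\ge1-\theta$. Adding $NF$ completes the proof. \hfill$\blacksquare$

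\section{Upper bounds on $\overline T$ via randomly split polynomial pools}
\label{upper}

Theorem \ref{main} follows from Theorem \ref{th:lower} and the next result.

\begin{theorem}
\label{th:upper}
Under the hypotheses of Theorem \ref{main}, $\overline T\le(1+o(1))\min\{\Tp,\Ti,\Tr\}$.
\end{theorem}

All our algorithms use, after observing $Y$, a smallest second stage satisfying \eqref{crit}. This condition depends only on $Y$. To bound the cost it is therefore enough to exhibit some second stage satisfying \eqref{crit}, and {\sl we may use the true set $D$ to describe it}. Testing an item alone $E+F+1$ times meets the condition for that item, so the second stage never exceeds $N(E+F+1)$ tests. Sure ones impose no condition.

Fix a prime $q$ with $N^{1/(t+1)}\le q\le2N^{1/(t+1)}$. For every $\beta$, the ratio $k/q$ grows like a positive power of $N$. Under the hypotheses of Theorem \ref{main} we also have $q\gg k^{t/(t+1)}\ge\sqrt k$.

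\begin{Lemma}
\label{first}
Let $b\gg\log N$ and $d\ll k\min(1,b/q)$ be integers. There are a sequence $\eta\to0$ and a first stage of $(e+o(1))kb$ pools, with each item in $O(b)$ pools, such that:

(D1) two items share at most $\tau$ pools, where $\tau=t$ or $\tau=O(b/q)$;

(D2) $\sum_{j\in H}|\Gamma(\{j\})|-|\Gamma(H)|\le\eta b|H|$ whenever $|H|\le d$;

(D3) with probability at least $1-N^{-2}$, we have $|D|\sim k$ and every item lies in at least $b$ pools that contain no other defective.
\end{Lemma}

\begin{Lemma}
\label{second}
Let $b\gg\log N$ and $R\ge0$, and let $V$ be a set of items. There is a family of at most $(1+o(1))eR^2/(4b)+O(R+b)$ subsets of $V$ with the following property. For every $H\subset V$ with $b|H|\le R$ and every $j\in V\setminus H$, more than $R-b|H|$ of the subsets contain $j$ and miss $H$.
\end{Lemma}

We always apply Lemma \ref{first} with $d=\lceil d_0\log N\rceil$, where $d_0:=1+(E+F)/b$. The sets $D$ excluded by (D3) contribute at most $(E+F+1)/N$ to the mean cost, which is negligible. So we fix $D$ as in (D3), and fix any allowed first-stage answers.

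For each item $j$, choose a set $Q_j$ of exactly $b$ of its pools containing no other defective. Let $w_j$ be the number of pools of $Q_j$ answered negatively. The sets $Q_i$, $i\in D$, are disjoint, so $\sum_{i\in D}w_i\le E$. For a fixed $\sigma\in(0,1/2]$ put
\[
V:=\{j:w_j\ge(1-\sigma)b\}.
\]
The next lemma remains valid if further pools are added to the first stage. Implicit constants may depend on $\sigma$.

\begin{Lemma}
\label{cons}
(a) Every compatible $S$ satisfies $|S\setminus D|=O(d_0)$ and
\begin{equation}
\label{ell}
\ell(S)\ge\sum_{i\in S\cap D}w_i+(1-\eta)b\,|S\setminus D|-F .
\end{equation}

(b) Suppose that $\sum_{i\in(S\cap D)\setminus V}w_i\ge y\ge0$ for every compatible $S$. Then \eqref{crit} can be met for all zeros and all members of $V$ with
\[
(1+o(1))\frac{e(E+2F-y)^2}{4(1-\sigma)b}+O\big((b+F)d_0\big)
\]
tests. This number is $O(bd_0^2)$.
\end{Lemma}

\begin{IEEEproof}[Proof of Theorem \ref{th:upper}]
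{\sl The bound $\Tr$.} Take $\sigma=1/2$ and
\[
b=\Big\lceil\sqrt{(E+F)\log N}+(E+F)/\log N\Big\rceil .
\]
Then $\log N\ll b\ll E+F$ and $d_0=O(\log N)$, so Lemma \ref{first} applies. The first stage costs $o(\Tr)$, and so do the tests of Lemma \ref{cons}(b) with $y=0$. Testing each defective alone $E+F+1$ times costs $(1+o(1))\Tr$.

{\sl The bound $\Ti$.} Let $n$ attain the minimum in $\Ti$. Take $\sigma=1/2$ and $b=\lceil\Ti/(k\log N)\rceil$. Then
\[
b\ge(n+F)N^\beta/\log N,\qquad d_0\le2+k\log N/\sqrt N\ll\sqrt k .
\]
Since $q\le2\sqrt N$, Lemma \ref{first} applies. Its pools cost $o(\Ti)$, and so do the tests of Lemma \ref{cons}(b) with $y=0$. Add to the first stage $n+F$ individual tests of every item.

A defective with fewer than $n$ negative individual tests has more than $F$ positive ones, so it is a sure one. Let $C$ be the set of the other defectives outside $V$, and put $m=|C|$. Then $mn\le E$.

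Let $S$ be compatible. For each $i\in C\setminus S$, more than $b/2$ pools of $Q_i$ are answered positively. All these pools, with at most $F$ exceptions in total, meet $S\setminus D$. That set meets only $O(bd_0)$ pools, so $|C\setminus S|=O(d_0)$. The individual tests now give $\ell(S)\ge nm-O(nd_0)$. Individual retests therefore meet \eqref{crit} on $C$ at a cost of
\[
m\big(E+F+1-nm+O(nd_0)\big)\le\frac{E^2}{4n}+O\big(k(F+1)+Ed_0\big)=\frac{E^2}{4n}+o(\Ti).
\]
The total is $(1+o(1))\Ti$.

{\sl The bound $\Tp$.} Fix $\eps\in(0,1/10)$ and choose $b_0>b_*$ with $ekb_0+\Psi(b_0)\le\Tp+1$. Take $b=\lceil b_0+\eps B\rceil$ and $\sigma=\eps/8$. By Claim \ref{calc}(a) we have $b\le4B$, and hence $(1-\sigma)b\ge b_*+\eps B/2$. Moreover $F\le b$ and $d_0=O(\min(\sqrt k,b))$, so Lemma \ref{first} applies. For large $N$,
\begin{equation}
\label{key}
\frac{(1-\eta)b\,\big((1-\sigma)b-F\big)}{\tau}>E+F .
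\end{equation}
Indeed, if $\tau=t$, the left side is at least $b_*(b_*-F+\eps B/2)/t=E+\eps Bb_*/(2t)$, where $b_*\ge F$ and $B\to\infty$. If $\tau=O(b/q)$, it is $\Omega(qB)\gg B\sqrt k\ge E+F$.

Let $S$ be compatible and let $i\in D\setminus S$. At least $b-w_i-F$ pools of $Q_i$ meet $S\setminus D$. By (D1),
\begin{equation}
\label{subst}
|S\setminus D|\ge(b-w_i-F)/\tau .
\end{equation}
If $w_i\le\sigma b$, then \eqref{ell}, \eqref{key} and \eqref{subst} give $\ell(S)>E$, which is impossible. So all such defectives are sure ones. The remaining defectives outside $V$ form the set
\[
C:=\{i\in D:\sigma b<w_i<(1-\sigma)b\}.
\]
We have $|C|=O(d_0)$. Put $x:=\sum_{i\in C}w_i\le E$.

A compatible $S$ omits few members of $C$. Indeed, at least $\sigma b|C\setminus S|-F$ pools meet both $C\setminus S$ and $S\setminus D$. By (D2), applied to the union of these two sets, there are only $O(\eta bd_0)$ such pools. It follows that
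\begin{equation}
\label{delta}
\sum_{i\in S\cap C}w_i\ge x-\Delta,\qquad\Delta=O(F+\eta bd_0),
\end{equation}
where $\Delta$ does not depend on $S$. Note that $d_0(b+\Delta)=o(kB)$. Thus Lemma \ref{cons}(b), with $y=(x-\Delta)_+$, handles $V$ and the zeros with
\begin{equation}
\label{costV}
\frac{e(E-x)^2}{4(1-\sigma)b}+o(kB)
\end{equation}
tests.

It remains to handle $i\in C$. Put $v=w_i/(b-F)$. If a compatible $S$ omits $i$, then \eqref{ell}--\eqref{delta} give $\ell(S)\ge x-\Delta-F+E(1-v)_+$. Hence
\[
E+F-\ell(S)\le(E-x)v+2F+\Delta ,
\]
as one checks separately for $v\le1$ and $v\ge1$. Summing over $C$, we see that
\begin{equation}
\label{costC}
\frac{x(E-x)}{b-F}+o(kB)
\end{equation}
individual retests suffice.

By \eqref{costV} and \eqref{costC}, the two stages together use at most $ekb+\Psi(b)/(1-\sigma)+o(kB)$ tests. Since $\Psi$ is nonincreasing and $kB\le\Tp$, this is at most $(1+3\eps+o(1))\Tp$. Letting $\eps\to0$ completes the proof.
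\end{IEEEproof}

\subsection{The design, and proof of Lemma \ref{first}}
\label{design}

We start from the polynomial design of Kautz and Singleton \cite{KS} and split its pools at random. The algebra controls pairs of items, and the randomness controls larger sets.

Give the items distinct polynomials $g_j$ of degree at most $t$ over $\mathbb F_q$, filling the classes $\{g+a:a\in\mathbb F_q\}$ one after another. For each $z\in\mathbb F_q$, the values $g_j(z)$ then partition the items into $q$ {\sl blocks} of size $N/q+O(1)$.

Given $L\le q$ and a constant $\lambda>0$, choose $L$ points $z$, called {\sl rounds}. In each round, split every block into $s=\lceil k/(\lambda q)\rceil$ pools by giving the items independent uniform labels. We call this design $\mathcal G(L,\lambda)$. It has $(1+o(1))kL/\lambda$ pools, and two items share at most $t$ of them.

Call $D$ {\sl balanced} if every block contains $(1\pm1/\log N)k/q$ defectives. By Chernoff's bound, the probability that this fails is smaller than any power of $N$. Fix a balanced $D$ and an item $j$. The events that the pool of $j$ in round $z$ contains no other defective are independent over $z$, and each has probability $e^{-\lambda}+o(1)$.

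To prove the lemma, let $L^+=(1+\zeta)eb$ with $\zeta\to0$ sufficiently slowly. Put $\kappa=\lceil L^+/q\rceil$ and $L=\lceil L^+/\kappa\rceil$. Then $\min(b,q/2)\le L\le q$ and $\kappa L\sim eb$. Use $\mathcal G(L,1)$ with every pool repeated $\kappa$ times. Property (D1) holds with $\tau=t\kappa$.

Since $L\gg\log N$, Hoeffding's inequality shows that the event in (D3) has probability $1-O(N^{-3})$ over the labels and $D$ together. By Markov's inequality, (D3) holds for a fraction $1-o(1)$ of the labellings.

For (D2), fix $H$ of size $h\le d$ and reveal the labels of its members one at a time. Call a label a {\sl collision} if it puts the item in the pool of an earlier member. The left side of (D2) is $\kappa$ times the number of collisions. The conditional probability of a collision is at most $1/s$ times the number of earlier members in the same block. These deterministic bounds sum to at most $th^2/s$.

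Put $v=\lceil\eta'Lh\rceil$. Since $d\ll Ls$ and $L\gg\log N$, we can let $\eta'\to0$ so slowly that the probability of at least $v$ collisions is at most
\[
\frac{(th^2/s)^v}{v!}\le\Big(\frac{etd}{\eta'Ls}\Big)^v\le e^{-v}\le N^{-2h}.
\]
A union bound over $H$ gives (D2), with $\eta=3\eta'$, for a fraction $1-o(1)$ of the labellings. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{second}}

Put $d=R/b+1$, $\pi=1-e^{-2/d}$ and $\zeta=\sqrt{24\log N/b}=o(1)$. Take
\[
T=\Big\lceil\frac{ebd}{2\pi(1-\zeta)}\Big\rceil
\]
pools, each containing each member of $V$ independently with probability $\pi$. Since $1/\pi\le d/2+1$, this number has the stated size.

If $|H|=h\le d-1$ and $j\in V\setminus H$, the number of pools containing $j$ and missing $H$ is binomial with mean $\mu=T\pi e^{-2h/d}$. The tangent inequality $e^{-2v}\ge\frac2e(1-v)$ gives $(1-\zeta)\mu\ge bd-bh>R-bh$. Also $\mu\ge bd/(2e)$. The requirement therefore fails for a given pair $(H,j)$ with probability at most $e^{-\zeta^2\mu/2}\le N^{-2d}$. There are at most $(N+1)^d$ pairs, so some choice of pools works for all of them. \hfill$\blacksquare$

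\subsection{Proof of Lemma \ref{cons}}

By (D2), if $|H|\le d$ and $A_j\subset\Gamma(\{j\})$ for $j\in H$, then
\begin{equation}
\label{union}
\Big|\bigcup_{j\in H}A_j\Big|\ge\sum_{j\in H}|A_j|-\eta b|H| .
\end{equation}

(a) Let $H\subset S\setminus D$ with $|H|\le d$. By \eqref{union}, the set $\bigcup_{j\in H}Q_j$ contains at least $(1-\eta)b|H|$ pools. They miss $D$, so at most $F$ of them are answered positively, and the others are counted by $\ell(S)$. Thus $(1-\eta)b|H|\le E+F$. This excludes $|H|=d$, so we may take $H=S\setminus D$, and $|S\setminus D|=O(d_0)$. The sets $Q_i$, $i\in S\cap D$, are disjoint from these pools and from each other, which gives \eqref{ell}.

(b) A zero outside $V$ has more than $\sigma b$ false positives in $Q_j$. By \eqref{union}, there are $O(F/b)$ such zeros. Testing each of them $E+F+1$ times costs $O(Fd_0)$.

On $V$, use Lemma \ref{second} with $b'=(1-\sigma)b$ in place of $b$ and with $R=E+2F-y$. By \eqref{ell}, every compatible $S$ satisfies $\ell(S)\ge y+b'|S\cap V|-F$. Equivalently,
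\[
R-b'|S\cap V|\ge E+F-\ell(S)\ge0 .
\]
Hence \eqref{crit} holds for all $j\in V$. \hfill$\blacksquare$

\section{Errors that are free to leading order}
\label{few}

\begin{IEEEproof}[Proof of Theorem \ref{free}]
Let the first stage be answered correctly, and let $U$ be the set of items lying in no negative pool. M\'ezard and Toninelli prove that every first stage satisfies
\[
M+\EE|U\setminus D|\ge(1-o(1))\,k|\log p|/(\log2)^2
\]
as $p\to0$ (Section 3 of the arXiv version of \cite{MT}). For each $j\in U\setminus D$, Lemma \ref{sep}(a) with $S=U\setminus\{j\}$ gives a second-stage pool that meets $U$ exactly in $j$. The lower bound follows.

For the upper bound, fix $\eps>0$ and use the design $\mathcal G(L,\log2)$ of Section \ref{design}, with $L=\lceil(1+\eps)\log_2(1/p)\rceil$. It has $(1+\eps+o(1))k|\log p|/(\log2)^2$ pools. We show that the second stage has mean size $o(k)$.

Let $a_j$ be the number of pools of $j$ that contain no other defective. For balanced $D$, this is a sum of $L$ independent indicators of mean $\frac12+o(1)$. We have $F\le L/(2(1+\eps))$ and $2^{-L}\le p^{1+\eps}$. Hence there are constants $\delta,\gamma>0$ such that
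\[
\Pr(a_j\le F+\delta L)\le N^{-\gamma},\qquad\Pr(a_j\le\delta L)\le pN^{-\gamma},
\]
and such that the second bound also holds when any one round is omitted.

Call a zero $j$ {\sl weak} if $a_j\le\delta L$. Call a defective $i$ {\sl weak} if $a_i\le F+\delta L$ or if it shares a pool with a weak zero. The number of defectives in the pool of a given zero in a given round has mean $O(1)$, and it is independent of the other rounds. The mean number of weak items is therefore $O(kLN^{-\gamma})$, unbalanced sets being negligible. Fix labels for which this bound holds for the mean over $D$.

Every compatible $S$ satisfies
\begin{equation}
\label{ef}
|\Gamma(S)\setminus\Gamma(D)|\le E+F .
\end{equation}
Let $i$ be a defective that is not weak and whose $a_i$ pools are all answered positively. A compatible $S$ omitting $i$ would have to meet more than $\delta L$ of these pools. It would therefore contain $m=\lfloor\delta L/t\rfloor$ zeros that are not weak. Together these zeros lie in at least
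\[
m\delta L-t\binom m2=\Omega(\log^2N)
\]
pools missing $D$, contrary to \eqref{ef}. So $i$ is a sure one.

It follows that at most $E$ defectives are neither weak nor sure. Test each of these, and each weak item, alone $E+F+1$ times. The mean cost is $o(k)$.

Finally, let $V$ be the set of zeros that are not weak. Each of them lies in at least $t+1$ pools missing $D$, and no $t+1$ pools contain two common items. By \eqref{ef}, a compatible set has at most $h=(E+F)^{t+1}$ members in $V$. Lemma \ref{second}, with $b=\log^2N$ and $R=E+F+bh$, meets \eqref{crit} on $V$ with a number of tests polynomial in $\log N$. Since $\eps$ is arbitrary, the theorem follows.
\end{IEEEproof}

\end{document}
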